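\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ball}{\mathfrak B(\mathrm R)}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title[Soft Actor-Critic can cycle]{Soft Actor-Critic can cycle with exact critics and no state aliasing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Soft actor-critic, policy mirror descent, experience replay, lower bounds}

\begin{document}

\begin{abstract}
For Soft Actor-Critic (SAC) with one actor step per iteration, Zorba and Valko proved a tracking bound that vanishes with the step size $\lambda$ for a mirror-descent target, but not for the classical Gibbs target. We show that this difference is real. We construct a $13$-state MDP satisfying all of their assumptions, with exact critics and invertible actor features, on which SAC circles forever and every iterate is worse than the best actor by a constant. This happens from an open set of initial actors and for arbitrarily small actor step size $h$. The replay rate lies in a window of order $h\lambda_P$, where $\lambda_P$ is the least eigenvalue of the feature covariance. On the same instance and at the same replay rate, the mirror-descent target with temperature $\tau$ converges geometrically if $\tau\lambda\le c_0h\lambda_P$ and cycles if $\tau\lambda\ge C_0h\lambda_P$, for absolute constants $c_0,C_0$. In a second example the Gibbs tracking error stays bounded below however slowly the replay law changes.
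\end{abstract}

\maketitle

\section{Introduction}
Soft Actor-Critic \citep{haarnoja} is a standard method for entropy-regularised control with continuous actions. Its actor is a Gaussian squashed by $\tanh$. At each iteration the actor takes a gradient step on its Kullback--Leibler (KL) divergence from the Gibbs measure of the current critic, averaged over states from a replay buffer. The target and the buffer both depend on the actor, so the objective moves while it is being minimised.

\citet{zv}, henceforth ZV, analysed this loop at the population level. They found a condition, stated through the Legendre operator, that makes every actor objective strongly convex. They then compared the Gibbs target with a target that evolves by mirror descent. For the latter their tracking bound vanishes with the step size $\lambda$, which gives convergence up to approximation errors. For the Gibbs target a constant remains.

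These are upper bounds, and there are reasons to suspect that the constant is an artefact. An exact critic changes little when the actor changes little, so the Gibbs target already drifts slowly when the actor step is small. The buffer is filled by the actor itself. For tabular actors, updates of this kind converge under essentially arbitrary state weights \citep{laroche}.

In this work we show that the constant cannot be removed, and that poor tracking can prevent convergence altogether. Our main example has exact critics, no sampling noise and strongly convex actor objectives. Its actor is a tabular actor written in other linear coordinates, namely a shared bias plus state offsets. A slow mirror-descent target restores convergence, and we determine how slow it must be up to an absolute constant.

\section{Related works}
\textbf{Entropy regularised RL.} The closest work is ZV, whose model we use. Convergence of related entropy-regularised actor-critic schemes is studied by \citet{labbi} and \citet{zss}. That mirror descent averages past critics is the starting point of \citet{vieillard}. \citet{tomar} anchor the mirror-descent target at the current actor, and note that the proximal term then has no effect on the first gradient step. Corollary~\ref{cor:anchor} uses their observation.

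\textbf{Off-policy actor updates.} The SAC actor step is a semi-gradient update in the sense of \citet{degris}. Such updates can settle at a poor policy \citep{imani,liu}, as can updates that drop the discount \citep{nota}. These examples use aliasing: states that need different actions are forced to share one. For tabular actors, \citet{laroche} prove convergence to optimality whenever each state receives infinite total weight, and \citet{zhang} treat stochastic and soft variants. \citet{bhandari} show that the true objective has no suboptimal stationary points if the class is closed under policy improvement and the one-step problems have none. We know of no earlier example in which an actor fails to converge on its own replay data despite exact critics, strongly convex objectives and no aliasing.

\textbf{Ideas used.} The interaction of shared parameters with state weights is a known cause of divergence for critics \citep{tvr,achiam}; here it acts on the actor. We also use the classical correspondence between non-negative trigonometric polynomials and supporting hyperplanes of trigonometric moment curves, which goes back to Carath\'eodory \citep[see][]{orbitopes}.

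\section{Contributions}
\begin{itemize}
\item We construct an instance, satisfying every assumption of ZV and free of aliasing, on which SAC cycles at constant suboptimality. On it, the mirror-descent step size has a threshold of order $h\lambda_P/\tau$ between geometric convergence and cycling (Theorem~\ref{thm:main}). If the target is anchored at the actor, reducing $\lambda$ does not help (Corollary~\ref{cor:anchor}).
\item We show that the failure persists when the class contains a nearly optimal policy, and that it can cover an arbitrarily wide range of replay rates (Theorem~\ref{thm:variants}).
\item We prove that a non-vanishing term is necessary in the Gibbs tracking bound of ZV, even as $\lambda\to0$ and for arbitrarily small critic curvature (Theorem~\ref{thm:slow}).
\end{itemize}

\section{Entropy Regularised MDPs}
Let $(S,A,P,c,\gamma)$ be an MDP with finite $S$, actions $A=(-1,1)^M$, bounded cost $c$ and initial law $\rho$. Let $\Lambda$ be the uniform law on $A$ and put $\mathrm H(\nu)=-\KL(\nu|\Lambda)$. At temperature $\tau>0$,
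\[
V^\pi_\tau(s)=\E^\pi_s\sum_{t\ge0}\gamma^t\bigl(c(s_t,a_t)-\tau\mathrm H(\pi(\cdot|s_t))\bigr),\qquad
Q^\pi_\tau(s,a)=c(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\pi_\tau(s').
\]
We write $V^\pi_\tau(\rho)$ for the $\rho$-average and $V^*_\tau(\rho)$ for its infimum over all policies. The occupancy measure is $d^\pi_\rho(s)=(1-\gamma)\sum_t\gamma^t\mathbb P^\pi_\rho(s_t=s)$.

\section{Policy Class}
Fix $\sigma>0$ and let $Z$ be a standard Gaussian vector. For $m\in\R^M$, let $\mathsf g_m$ be the law of $\tanh(m+\sigma Z)$. Given features $x(s)\in\R^{d\times M}$ with $|x(s)|_{\mathrm{op}}\le1$, the actor is
\[
\pi_w(\cdot|s)=\mathsf g_{m_w(s)},\qquad m_w(s)=x(s)^\top w,\qquad w\in\ball=\{|w|\le\mathrm R\}.
\]
Put $\lambda_P=\lambda_{\min}\bigl(\sum_s\rho(s)x(s)x(s)^\top\bigr)$.

A fixed covariance causes a loss for which the training procedure is not responsible. We therefore prove our lower bounds against $V^\circ$, the infimum of $V^\pi_\tau(\rho)$ over all policies $\pi(\cdot|s)=\mathsf g_{m(s)}$ with $m:S\to\R^M$ arbitrary. Since $V^\circ\ge V^*_\tau(\rho)$, they also hold against $V^*_\tau(\rho)$.

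\section{Algorithm}
We study Algorithm~1 of ZV with exact critics $Q^n=Q^{\pi_{w^n}}_\tau$. Let
\[
J_n(w,\pi)=\sum_s\rho_n(s)\KL(\pi_w(\cdot|s)|\pi(\cdot|s)).
\]
Starting from $\pi^0=\Lambda$, $\rho_0=\rho$ and $w^0\in\ball$, the algorithm sets
\begin{equation}\label{eq:alg}
\begin{gathered}
\frac{d\pi^{n+1}}{d\Lambda}\propto\Bigl(\frac{d\pi^n}{d\Lambda}\Bigr)^{1-\tau\lambda}e^{-\lambda Q^n},\qquad
\rho_{n+1}=(1-\beta)\rho_n+\beta\,d^{\pi_{w^n}}_\rho,\\
w^{n+1}=\mathcal P_{\ball}\bigl(w^n-h\nabla_wJ_{n+1}(w^n,\pi^{n+1})\bigr),
\end{gathered}
\end{equation}
where $\mathcal P$ is Euclidean projection. ZV write the replay rate as $\beta=\chi\lambda$ with $\chi$ free, so we treat $\tau\lambda$ and $\beta$ as independent parameters in $(0,1]$. The case $\tau\lambda=1$ is the Gibbs target, that is, classical SAC. The tracking error is
\[
\mathcal E_n=J_n(w^n,\pi^n)-\min_{w\in\ball}J_n(w,\pi^n).
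\]
With $D(a)=\diag(1-a_i^2)$, the Legendre operator is $\mathcal Tf=D^{1/2}\nabla^2f\,D^{1/2}-2\diag(a_i\partial_if)$. An \emph{instance} consists of an MDP together with $\rho,\tau,\sigma,x$ and $\mathrm R$.

\begin{definition}[Regular instance]
An instance is regular if $\rho$ has full support, $\lambda_P>0$, each $Q^{\pi_w}_\tau(s,\cdot)$ is $C^2$, and
\[
R_Q:=\sup_{w\in\ball,\,s\in S,\,a\in A}\bigl|\mathcal T(Q^{\pi_w}_\tau(s,\cdot))(a)\bigr|_{\mathrm{op}}<2\tau .
\]
\end{definition}
On a regular instance, every run satisfies Assumptions 1--3 of ZV with $\eps_{\mathrm{crit}}=0$, as well as the curvature condition of their Theorem~2.

\begin{definition}[Complete instance]
An instance is complete if $w\mapsto(m_w(s))_{s\in S}$ is a bijection from $\R^d$ to $(\R^M)^S$ and the following holds. For every convex combination $\bar Q$ of $0$ and the critics $Q^{\pi_w}_\tau$, $w\in\ball$, there is an interior point $\bar w$ of $\ball$ such that, at every state, $m_{\bar w}(s)$ minimises $\int\bar Q(s,a)\mathsf g_m(da)-\tau\mathrm H(\mathsf g_m)$ over $m\in\R^M$.
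\end{definition}
On a complete instance, the actor class contains the best squashed Gaussian approximation of every target, at all states simultaneously. Neither the features nor the projection contribute any approximation error.

\section{Main results}
\begin{theorem}\label{thm:main}
There are absolute constants $c_0,C_0>0$ with $c_0C_0\le1$, $0<B_1<B_2$ and $\gamma\in(0,1)$ with the following property. For every $\tau>0$ and every prescribed $\lambda_P\in(0,c_0]$, there are a regular and complete instance with $|S|=13$ and $M=16$, and a non-empty open set $\mathcal W\subset\ball$, such that for all $h\in(0,1]$:
\begin{enumerate}
\item[(i)] If $C_0h\lambda_P\le\tau\lambda\le1$, $B_1h\lambda_P\le\beta\le B_2h\lambda_P$ and $w^0\in\mathcal W$, then the projection is never active, $(w^n)$ does not converge, and
\[
\inf_{n\ge0}V^{\pi_{w^n}}_\tau(\rho)-V^\circ\ge c_0\tau,\qquad\liminf_{n\to\infty}\mathcal E_n\ge c_0 .
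\]
\item[(ii)] If $\tau\lambda\le c_0h\lambda_P$, then for all $\beta\in(0,1]$, $w^0\in\ball$ and $n\ge0$,
\[
V^{\pi_{w^n}}_\tau(\rho)-V^\circ\le C_0\tau\,(1-\tau\lambda/2)^n .
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:main}.

Part (i) includes classical SAC, and it bounds the best iterate as well as the last. Together, the two parts separate the targets at equal actor step size and equal replay rate. Part (i) also limits the mirror-descent analysis. We may let $h\to0$ with the instance, $\chi$ and $\lambda/h$ fixed. Hence the term $\lambda/h^2$ in Lemma~2 of ZV cannot be replaced by any quantity that vanishes in this limit, such as $\lambda/h^p$ with $p<1$. There is no conflict with their Theorem~3, which sends $\lambda/h$ to zero.

The mechanism is as follows. Convex penalties confine each mean to the convex hull of a closed curve, and the shared bias is pressed against that curve. Because the buffer lags behind the actor, the update pushes the bias along the curve. One would expect the state offsets to end this motion, since each state could move to its own optimum. We arrange that the replay-weighted gradient at \emph{each} state averages to zero over a revolution, and that this balance is stable.

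The target in \eqref{eq:alg} carries a weighted average of all past critics. A cheaper choice, following \citet{tomar}, is the \emph{anchored} target $\pi^{n+1}\propto\pi_{w^n}^{1-\tau\lambda}e^{-\lambda Q^n}$.

\begin{corollary}\label{cor:anchor}
On the instance of Theorem~\ref{thm:main}, fix $h\in(0,1]$ and $\chi\in[B_1\tau h\lambda_P,B_2\tau h\lambda_P]$. Run \eqref{eq:alg} from $w^0\in\mathcal W$ with $\beta=\chi\lambda$ and the anchored target. Then $\inf_nV^{\pi_{w^n}}_\tau(\rho)-V^\circ\ge c_0\tau$ for every $\lambda\in(0,1/\tau]$.
\end{corollary}
The proof is in Appendix~\ref{app:anchor}. In particular, under the tuning $\lambda\asymp N^{-4/5}$ of ZV, the value after $N$ steps tends to $V^\circ$ for the target in \eqref{eq:alg} but not for the anchored target.

The next result strengthens the failure of classical SAC in two directions.

\begin{theorem}\label{thm:variants}
Consider the Gibbs target with any $h\in(0,1]$.
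\begin{enumerate}
\item[(a)] There are absolute constants $c_1>0$, $0<r_1<r_2$ and $\gamma\in(0,1)$ such that for every $\eta>0$ the following holds. There is a complete instance with $|c|\le1$, uniformly strongly convex and smooth actor objectives, and $V^\circ\le V^*_\tau(\rho)+\eta$, on which $\inf_nV^{\pi_{w^n}}_\tau(\rho)-V^\circ\ge c_1$ whenever $r_1\le\beta/h\le r_2$.
\item[(b)] For every $\Xi>1$ there are a regular and complete instance and numbers $r_0,c_2>0$ such that $\inf_nV^{\pi_{w^n}}_\tau(\rho)-V^\circ\ge c_2$ whenever $r_0\le\beta/h\le\Xi r_0$.
\end{enumerate}
Both bounds hold on a non-empty open set of initial actors that does not depend on $h$ or $\beta$.
\end{theorem}
The proof is in Appendix~\ref{app:variants}. Part (a) is a low-temperature statement, in which the Legendre condition is replaced by its conclusion.

Finally we fix the instance and let the replay rate tend to zero, as happens in ZV when $\lambda\to0$.

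\begin{theorem}\label{thm:slow}
For all $\tau>0$, $\gamma\in(0,1)$ and $\eta\in(0,2)$ there are a regular instance with $|S|=5$, $M=d=2$ and $R_Q\le\eta\tau$, and a constant $c_3>0$, such that the following holds. If $h\in(0,1]$, $0<\beta\le c_3h$ and $|w^0|=\mathrm R$, then the Gibbs iterates satisfy $\mathcal E_n\ge c_3$ for every $n\ge1$.
\end{theorem}
The proof is in Appendix~\ref{app:slow}. Thus Corollary~1 of ZV needs a non-vanishing term, and no smaller constant in the curvature condition removes it. On the same instance, their Lemma~2 bounds the long-run average of $\mathcal E_n^{1/2}$ for the mirror-descent target by $O(\lambda^{1/4})$ at fixed $h$ and $\chi$.

\section{Conclusion and limitations}
Exact critics, strongly convex objectives and invertible features do not make SAC converge. A mirror-descent target repairs our example, provided it moves more slowly than the slowest mode of the actor.

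The examples are designed, and we have not optimised their constants. In Theorem~\ref{thm:main}, $\gamma$ is close to $1$ and $R_Q$ is close to $2\tau$. We do not claim that SAC fails on a fixed complete instance as $\beta/h\to0$. The instance of Theorem~\ref{thm:slow} is not complete, and there we bound only the tracking error. We also make no claim about the optimality of the exponent $1/5$ in the rate of ZV.

\begin{thebibliography}{99}
\bibitem[Achiam et al.(2019)]{achiam} J. Achiam, E. Knight and P. Abbeel. Towards characterizing divergence in deep Q-learning. arXiv:1903.08894, 2019.
\bibitem[Bhandari and Russo(2024)]{bhandari} J. Bhandari and D. Russo. Global optimality guarantees for policy gradient methods. \emph{Operations Research}, 2024.
\bibitem[Degris et al.(2012)]{degris} T. Degris, M. White and R. S. Sutton. Off-policy actor-critic. \emph{ICML}, 2012.
\bibitem[Haarnoja et al.(2018)]{haarnoja} T. Haarnoja, A. Zhou, P. Abbeel and S. Levine. Soft actor-critic: off-policy maximum entropy deep reinforcement learning with a stochastic actor. \emph{ICML}, 2018.
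\bibitem[Imani et al.(2018)]{imani} E. Imani, E. Graves and M. White. An off-policy policy gradient theorem using emphatic weightings. \emph{NeurIPS}, 2018.
\bibitem[Labbi et al.(2026)]{labbi} S. Labbi, P. Mangold, D. Tiapkin and E. Moulines. Refined analysis of entropy-regularized actor-critic. arXiv:2605.24357, 2026.
\bibitem[Laroche and Tachet des Combes(2021)]{laroche} R. Laroche and R. Tachet des Combes. Dr Jekyll and Mr Hyde: the strange case of off-policy policy updates. \emph{NeurIPS}, 2021.
\bibitem[Liu et al.(2019)]{liu} Y. Liu, A. Swaminathan, A. Agarwal and E. Brunskill. Off-policy policy gradient with state distribution correction. arXiv:1904.08473, 2019.
\bibitem[Nota and Thomas(2020)]{nota} C. Nota and P. S. Thomas. Is the policy gradient a gradient? \emph{AAMAS}, 2020.
\bibitem[Sanyal et al.(2011)]{orbitopes} R. Sanyal, F. Sottile and B. Sturmfels. Orbitopes. \emph{Mathematika}, 57, 2011.
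\bibitem[Tomar et al.(2020)]{tomar} M. Tomar, L. Shani, Y. Efroni and M. Ghavamzadeh. Mirror descent policy optimization. arXiv:2005.09814, 2020.
\bibitem[Tsitsiklis and Van Roy(1997)]{tvr} J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control}, 42, 1997.
\bibitem[Vieillard et al.(2020)]{vieillard} N. Vieillard, T. Kozuno, B. Scherrer, O. Pietquin, R. Munos and M. Geist. Leverage the average: an analysis of KL regularization in reinforcement learning. \emph{NeurIPS}, 2020.
\bibitem[Zhang et al.(2022)]{zhang} S. Zhang, R. Tachet des Combes and R. Laroche. Global optimality and finite sample analysis of softmax off-policy actor critic under state distribution mismatch. \emph{JMLR}, 23, 2022.
\bibitem[Zorba et al.(2026)]{zss} D. Zorba, D. \v{S}i\v{s}ka and L. Szpruch. Mirror descent actor-critic methods for entropy regularised MDPs in general spaces: stability and convergence. arXiv:2602.10838, 2026.
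\bibitem[Zorba and Valko(2026)]{zv} D. Zorba and M. Valko. An analysis of Mirror-Descent Soft Actor-Critic. arXiv:2609.35466, 2026.
\end{thebibliography}

\appendix
\section{Notation and background}
Positive constants $C$ and $\mu'$ may change from line to line. We write $f\equiv g$ if $f-g$ does not depend on the action, mean or parameter being varied. Let $\Theta(u)=\sum_i\log\cosh u_i$. A change of variables gives
\[
-\mathrm H(\mathsf g_m)=2\,\E\Theta(m+\sigma Z)-M\log\bigl(\sigma\sqrt{\pi e/2}\bigr).
\]

Our MDPs have the form $S=\{o\}\cup E$. From $o$, action $a$ leads to $j\in E$ with probability $P(j|a)$. From $j$ the chain returns to $o$. We take $\rho(o)=\frac12$. For a policy $\pi$, put $\bar P_j=\int P(j|a)\pi(da|o)$ and $\bar c_s=\int c(s,a)\pi(da|s)-\tau\mathrm H(\pi(\cdot|s))$. The flow and Bellman equations give
\begin{align}
d^\pi_\rho(o)&=\tfrac12,&2d^\pi_\rho(j)&=2(1-\gamma)\rho(j)+\gamma\bar P_j,\label{eq:occ}\\
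V^\pi_\tau(o)&=\frac{\bar c_o+\gamma\sum_j\bar P_j\bar c_j}{1-\gamma^2},&V^\pi_\tau(j)&=\bar c_j+\gamma V^\pi_\tau(o),\label{eq:val}\\
Q^\pi_\tau(o,a)&\equiv c(o,a)+\gamma\textstyle\sum_jP(j|a)\bar c_j,&Q^\pi_\tau(j,a)&\equiv c(j,a).\label{eq:Q}
\end{align}
In particular, $\rho_n(o)=\frac12$ and $\rho_n\ge(1-\gamma)\rho$ for all $n$.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We first construct a differential equation whose approximate solutions are trapped near a closed curve. We then build an instance whose iterates are such approximate solutions.

\subsection{The curve}
Let $K\ge5$ be a large integer and put
\[
\omega=\frac2K,\qquad T=\frac{2\pi}\omega,\qquad k=\frac{100}{1+\omega^2},\qquad\mathsf v=8-k\omega^2,\qquad
\Omega=\{\omega,\,2\omega,\,2,\,2\pm\omega,\,2\pm2\omega,\,4\}.
\]
Define $\Gamma(\theta)=(\mathsf a_\xi e^{i\xi\theta})_{\xi\in\Omega}\in\mathbb C^8=\R^{16}$. Here $\mathsf a_\xi=\omega^2$ for $\xi\ne2$, and $\mathsf a_2>0$ is chosen so that $|\Gamma'|^2=\sum_\xi\mathsf a_\xi^2\xi^2=\mathsf v$. This is an embedded curve of period $T$. Its convex hull $\mathcal C$ contains its mean, which is $0$. Let $\Pi_\psi$ be the orthogonal projection onto $\Gamma'(\psi)^\perp$.

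Every real trigonometric polynomial with frequencies in $\Omega\cup\{0\}$ is the restriction to $\Gamma$ of a unique affine function on $\R^{16}$. We use the same letter for both. The symbol $\nabla$ denotes the constant gradient of the affine function, and a prime denotes the derivative in $\theta$.

Let $E=\{0,\frac\pi2,\pi,\frac{3\pi}2\}\times\{0,\frac{2\pi}3,\frac{4\pi}3\}$. For $j=(j_1,j_2)\in E$ define
\begin{align*}
p_j(\theta)&=\tfrac1{12}\Bigl(1+\tfrac43\cos(\omega\theta-j_1)+\tfrac12\cos(2\omega\theta-2j_1)\Bigr)\Bigl(1+\tfrac12\cos(2\theta-j_2)\Bigr),\\
l_j(\theta)&=185-150\cos(\omega\theta-j_1)-16\cos(2\theta-j_2)+28\sin(2\theta-j_2).
\end{align*}
These will be the transition probabilities and the costs. The first bracket equals $(\cos(\omega\theta-j_1)+\frac23)^2+\frac1{18}$, so $p_j(\theta)>0$. Also $l_j(\theta)\ge2$, and $p_j$ has mean $\frac1{12}$ over a period. Summing over $E$ gives $\sum_jp_j=1$, $\frac1{12}\sum_jl_j=185$ and
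\[
\sum_jp_j(\phi)l_j(\psi)=W(\psi-\phi),\qquad W(\theta)=185-100\cos\omega\theta-4\cos2\theta+7\sin2\theta .
\]
Motion along the curve with $\dot\psi=1$ produces the replay weights $\hat r_j(\psi)=\int_0^\infty e^{-t}p_j(\psi-t)\,dt>0$. They satisfy $\hat r'=p-\hat r$ and
\begin{equation}\label{eq:X}
\begin{aligned}
\sum_j\hat r_j(\psi)l_j(\psi+\theta)&=X(\theta):=\int_0^\infty e^{-t}W(\theta+t)\,dt\\
&=185-k\cos\omega\theta+k\omega\sin\omega\theta+2\cos2\theta+3\sin2\theta .
\end{aligned}
\end{equation}
The last formula can be checked from $X-X'=W$. Put
\[
f(\psi)=\sum_j\bigl(l_j(\psi)\nabla p_j+\hat r_j(\psi)\nabla l_j\bigr).
\]
The next lemma shares out, among the states, the constraint force needed to stay on the curve.

\begin{lemma}\label{lem:force}
For all large $K$ there are smooth $T$-periodic maps $n_s:\R\to\R^{16}$, $s\in\{o\}\cup E$, with $n_s\perp\Gamma'$, and constants $\mu,L_0>0$, such that:
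\begin{enumerate}
\item[(a)] $\Gamma'+f+\sum_sn_s=0$;
\item[(b)] $n_j+\hat r_j\nabla l_j$ has mean zero over a period, for each $j\in E$;
\item[(c)] $\langle n_s(\psi),z-\Gamma(\psi)\rangle+\mu|\Pi_\psi(z-\Gamma(\psi))|\le L_0\dist(z,\mathcal C)$ for all $s$, $\psi$ and $z\in\R^{16}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $e_\xi(\theta)=\xi^{-1}\sin\xi\theta-\frac12\sin2\theta$. For $\xi\in\Omega$, Taylor's theorem gives $|e_\xi(\theta)|\le3\theta^2$. We have
\begin{align*}
\langle\Gamma'(\psi)+f(\psi),\Gamma(\psi+\theta)-\Gamma(\psi)\rangle
&=\sum_\xi\mathsf a_\xi^2\xi\sin\xi\theta+W(-\theta)-W(0)+X(\theta)-X(0)\\
&=G(\theta)+\omega^4\sum_{\xi\ne2}\xi^2e_\xi(\theta),
\end{align*}
where
\[
G(\theta)=(100+k)(1-\cos\omega\theta)+4\sin^2\theta+k\omega^2e_\omega(\theta).
\]
We claim that $G(\theta)\ge\omega^2\theta^2$ for $|\theta|\le T/2$ when $K$ is large. For $|\theta|\le3$ we have $G(\theta)\ge(\frac49\sin^23-300\omega^2)\theta^2$. For $3\le|\theta|\le T/2$ we have $|e_\omega(\theta)|\le|\theta|+\frac12\le\frac7{18}\theta^2$, and so
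\[
G(\theta)\ge\Bigl(\frac{2(100+k)}{\pi^2}-\frac{7k}{18}\Bigr)\omega^2\theta^2 .
\]
The bracket tends to $400/\pi^2-700/18>1.6$, which proves the claim. The mean of $G$ is $\bar G=102+k\ge200$.

For fixed $\psi$, the polynomial $\theta\mapsto G(\theta-\psi)l_j(\theta)/(12\bar G)$ has frequencies in $\Omega\cup\{0\}$ and vanishes at $\psi$. Let $-n_j(\psi)$ be its gradient. The mean of this polynomial over $\psi$ is $l_j/12$, and $\hat r_j$ has mean $\frac1{12}$. This gives (b). Define $n_o$ by (a). Then, for $|\theta|\le T/2$,
\begin{align*}
\langle n_j(\psi),\Gamma(\psi)-\Gamma(\psi+\theta)\rangle&=\frac{G(\theta)\,l_j(\psi+\theta)}{12\bar G},\\
\langle n_o(\psi),\Gamma(\psi)-\Gamma(\psi+\theta)\rangle&=\Bigl(1-\frac{185}{\bar G}\Bigr)G(\theta)+O(\omega^4\theta^2).
\end{align*}
For large $K$ both are at least $\mu'\omega^2\theta^2$. In particular $n_s\perp\Gamma'$. Since $|\Pi_\psi(\Gamma(\psi+\theta)-\Gamma(\psi))|\le C\theta^2$, the left side of (c) is non-positive on the curve for small $\mu$. It is convex in $z$, hence non-positive on $\mathcal C$. It is also uniformly Lipschitz in $z$, which gives (c).
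\end{proof}

\subsection{Stability along the curve}
\begin{lemma}\label{lem:phase}
For all large $K$ there are $\eta_0,C>0$ such that the following holds. Let $(\psi,r):[0,t_1]\to\R\times\R^E$ be absolutely continuous, and put $q=r-\hat r(\psi)$. Suppose that $|q(0)|\le\eta\le\eta_0$ and that, almost everywhere,
\[
\bigl|\dot\psi-1+\mathsf v^{-1}\langle q,l'(\psi)\rangle\bigr|\le\eta,\qquad|\dot r-p(\psi)+r|\le\eta .
\]
Then $|q|\le C\eta$ on $[0,t_1]$.
\end{lemma}
\begin{proof}
Since $\hat r'=p-\hat r$, we have $\dot q=\mathsf A(\psi)q+O(\eta)$ with $\mathsf A=-I+\mathsf v^{-1}\hat r'(l')^\top$. Consider first the periodic linear system $\dot q=\mathsf A(t)q$, and put $u=\mathsf v^{-1}\langle q,l'(t)\rangle$. By \eqref{eq:X}, $\langle\hat r'(t'),l'(t)\rangle=-X''(t-t')$. Variation of constants therefore gives
\[
\mathsf v\,u(t)+\int_0^te^{-(t-t')}X''(t-t')u(t')\,dt'=e^{-t}\langle q(0),l'(t)\rangle .
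\]
Take Laplace transforms in a variable $\mathsf s$. The right side becomes a strictly proper rational function with poles on $\operatorname{Re}\mathsf s=-1$. As $X''(\theta)=-8\cos2\theta-12\sin2\theta+O(\omega^2)$, the transform of $u$ is multiplied by the rational function
\[
8-\frac{8(\mathsf s+1)+24}{(\mathsf s+1)^2+4}+O(\omega^2)=\frac{8(\mathsf s^2+\mathsf s+1)}{\mathsf s^2+2\mathsf s+5}+O(\omega^2).
\]
The error is uniform on $\operatorname{Re}\mathsf s\ge0$, so for large $K$ this function is bounded away from zero there. Hence the transform of $u$ is strictly proper and rational, with all poles in $\operatorname{Re}\mathsf s<0$. Thus $u$ decays exponentially, and so does $q$, because $\dot q=-q+\hat r'u$.

By periodicity, the transition matrix $\mathsf U(t',t)$ decays exponentially in $t'-t$. The matrix $\mathsf P(t)=\int_t^\infty\mathsf U(t',t)^\top\mathsf U(t',t)\,dt'$ is then periodic and positive definite, and $\mathsf P'+\mathsf A^\top\mathsf P+\mathsf P\mathsf A=-I$. Along the given curve $(\psi,r)$,
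\[
\frac d{dt}\,q^\top\mathsf P(\psi)q\le-|q|^2+C(|q|+\eta)|q|^2+C\eta|q|.
\]
For a large constant $C'$, the right side is negative when $C'\eta\le|q|\le1/C'$. The claim follows.
\end{proof}
We now fix $K$ so that both lemmas hold.

\subsection{The trapping region}
Let $r_{\min}=\min_{j,\psi}\hat r_j(\psi)$ and $L=1+\max_j|\nabla l_j|+2L_0/r_{\min}$. For $\eps\in(0,1)$, let $\Psi$ be the convolution of $L\dist(\cdot,\mathcal C)$ with a smooth probability density supported in the ball of radius $\eps^2/L$. Then $\Psi$ is smooth, non-negative, convex and $L$-Lipschitz. It has bounded Hessian and is within $\eps^2$ of $L\dist(\cdot,\mathcal C)$. Put $\ell_j=l_j+\Psi$.

For a bias $y\in\R^{16}$, offsets $\zeta_j\in\R^{16}$ and means $z_j=y+\zeta_j$, consider
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot y&=-\nabla\Psi(y)-\sum_j\ell_j(z_j)\nabla p_j-\sum_jr_j\nabla\ell_j(z_j)+\mathsf e,\\
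\dot\zeta_j&=-\eps^2\bigl(r_j\nabla\ell_j(z_j)+\mathsf e_j\bigr),\qquad
\dot r_j=p_j(y)-r_j+\mathsf e_j'.
\end{aligned}
\end{equation}
The errors $\mathsf e,\mathsf e_j,\mathsf e'_j$ are arbitrary measurable functions of norm at most $\eps^2$.

\begin{lemma}\label{lem:trap}
There is $C$ such that the following holds for all small $\eps$. Any absolutely continuous solution of \eqref{eq:ode} on $[0,t_1]$ that starts within $\eps^2$ of $(\Gamma(0),0,\hat r(0))$ satisfies
\begin{equation}\label{eq:tube}
|y-\Gamma(\psi)|\le C\eps,\qquad|\zeta|\le\eps,\qquad|r-\hat r(\psi)|\le C\sqrt\eps,
\end{equation}
where $\Gamma(\psi)$ is the point of the curve nearest to $y$. Moreover $|\dot\psi-1|\le C\sqrt\eps$ almost everywhere.
\end{lemma}
\begin{proof}
Constants in this proof do not depend on $\eps$ or $t_1$. Near the curve, $\psi$ is a smooth function of $y$ modulo $T$. Put $\nu=y-\Gamma(\psi)$, which is orthogonal to $\Gamma'(\psi)$, and $q=r-\hat r(\psi)$. We work on the maximal initial interval on which $|\zeta|\le\eps$ and $|\nu|+|q|\le\eps^{1/4}$. We improve both bounds strictly, so this interval is $[0,t_1]$.

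Set $\zeta_o=0$, $z_o=y$, $r_o=1$ and $N_s=r_s\nabla\Psi(z_s)$. The $N_s$ are bounded. By Lemma~\ref{lem:force}(a),
\begin{equation}\label{eq:ydot}
\dot y=\Gamma'(\psi)+\sum_s(n_s(\psi)-N_s)-\sum_jq_j\nabla l_j+O(|\nu|+\eps).
\end{equation}
Since $r_s\ge r_{\min}/2$, convexity gives
\[
\langle N_s,\nu+\zeta_s\rangle\ge r_s\bigl(\Psi(z_s)-\Psi(\Gamma(\psi))\bigr)\ge L_0\dist(z_s,\mathcal C)-C\eps^2.
\]
With Lemma~\ref{lem:force}(c), this yields
\begin{equation}\label{eq:key}
\langle n_s(\psi)-N_s,\nu+\zeta_s\rangle\le-\mu|\nu+\Pi_\psi\zeta_s|+C\eps^2 .
\end{equation}

\emph{Distance from the curve.} By \eqref{eq:ydot}, \eqref{eq:key} and $|\zeta|\le\eps$,
\[
\tfrac12\tfrac d{dt}|\nu|^2=\langle\dot y,\nu\rangle\le-\mu|\nu|+C\eps^{1/4}|\nu|+C\eps .
\]
Hence $|\nu|\le C\eps$.

\emph{Phase and replay weights.} For $\theta=\pm\sqrt\eps$, convexity and $\Psi\ge0$ give
\[
\theta\langle\nabla\Psi(z_s),\Gamma'(\psi)\rangle\le\Psi(z_s+\theta\Gamma'(\psi))\le L|z_s+\theta\Gamma'(\psi)-\Gamma(\psi+\theta)|+\eps^2\le C\eps .
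\]
So $|\langle N_s,\Gamma'(\psi)\rangle|\le C\sqrt\eps$. Differentiating $\langle\nu,\Gamma'(\psi)\rangle=0$ and using \eqref{eq:ydot}, we get
\[
\dot\psi\,\bigl(\mathsf v-\langle\nu,\Gamma''(\psi)\rangle\bigr)=\langle\dot y,\Gamma'(\psi)\rangle=\mathsf v-\langle q,l'(\psi)\rangle+O(\sqrt\eps).
\]
Also $\dot r=p(\psi)-r+O(\eps)$. Lemma~\ref{lem:phase} now gives $|q|+|\dot\psi-1|\le C\sqrt\eps$.

\emph{Offsets.} Let $\mathcal L=\frac1{2\eps^2}|\zeta|^2+\frac12|\nu|^2$ and $\mathsf f_j=n_j+\hat r_j\nabla l_j$. We have
\[
\eps^{-2}\dot\zeta_j=(n_j(\psi)-N_j)-\mathsf f_j(\psi)+O(\sqrt\eps).
\]
Together with \eqref{eq:ydot}, \eqref{eq:key} and $|\nu|+|\nu+\Pi_\psi\zeta_j|\ge|\Pi_\psi\zeta_j|$, this gives
\begin{align*}
\dot{\mathcal L}&=\sum_s\langle n_s(\psi)-N_s,\nu+\zeta_s\rangle-\sum_j\langle\mathsf f_j(\psi),\zeta_j\rangle+O(\eps^{3/2})\\
&\le-\mu\max_j|\Pi_\psi\zeta_j|-\sum_j\langle\mathsf f_j(\psi),\zeta_j\rangle+C\eps^{3/2}.
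\end{align*}
Integrate over $[t,t+T]$. On this interval $\zeta$ changes by $O(\eps^2)$, and $\psi$ is within $O(\sqrt\eps)$ of uniform motion. By Lemma~\ref{lem:force}(b), the terms containing $\mathsf f_j$ contribute $O(\eps^{3/2})$. The tangents to $\Gamma$ are not all parallel, so $z\mapsto\int_0^T|\Pi_\theta z|\,d\theta$ is a norm. Since $|\nu|^2=O(\eps^2)$, we obtain
\[
|\zeta(t+T)|^2-|\zeta(t)|^2\le2\eps^2\bigl(-\mu'|\zeta(t)|+C\eps^{3/2}\bigr).
\]
If $|\zeta(t)|\ge\eps/4$, the right side is negative. Otherwise $|\zeta(t+T)|\le\eps/4+C\eps^2$. By induction, $|\zeta|\le\eps/2$ at multiples of $T$, and $|\zeta|\le\eps/2+C\eps^2<\eps$ at all times.
\end{proof}

\subsection{The instance}\label{app:instance}
We first extend the $p_j$ to probabilities on all of $\R^{16}$. For a large constant $A_1$, let
\[
g(z)=\sum_j\log\bigl(1+e^{3-A_1p_j(z)}\bigr)+\Theta(z)/A_1 .
\]
Then $g<1$ on $\mathcal C$, and $g>3$ wherever some $p_j\le0$. The function $g$ has compact sublevel sets, positive definite Hessian, and bounded first and second derivatives. Let $\varphi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Then
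\[
P_j=\varphi(g)\,p_j+(1-\varphi(g))/12
\]
defines a smooth probability vector.

Fix $\eps$ so small that Lemma~\ref{lem:trap} holds with $\dot\psi\ge\frac12$, and that \eqref{eq:tube} implies $g(z_s)<1$ and $|\ell_j(z_j)-l_j(\psi)|\le1$. Fix $R_0$ such that $|z|\ge R_0-1$ implies $g(z)>3$ and $\ell_j(z)\ge\ell_j(0)+2$. Take $R_1=8R_0/\eps$; the estimates below hold equally for any larger $R_1$. Put $\mathcal B=\{|z|\le2R_1\}$ and $b_*=1+\max_j\sup_{\mathcal B}|\ell_j|$.

Let $\varphi_1$ be smooth and convex, zero on $(-\infty,1]$ and of slope one on $[2,\infty)$. Define
\[
\ell_o=\Psi+A_2\varphi_1(g),\qquad F_b=\ell_o+\sum_jb_jP_j\quad\text{for }b\in[-b_*,b_*]^E .
\]
The $P_j$ are locally affine outside the compact set $\{2\le g\le3\}$, and on that set $\nabla^2\ell_o\succeq A_2\nabla^2g$. We can therefore fix $A_2$ so large that every $F_b$ is convex and
\begin{equation}\label{eq:coercive}
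F_b(z)\ge F_b(0)+2+4LR_0\qquad\text{for }|z|\ge R_0-1 .
\end{equation}
Let $\mathcal F$ consist of all the $F_b$ and $\ell_j$. Let $A_0$ bound the gradients and Hessians of $F+t\Theta$ for $F\in\mathcal F$ and $t\in[0,1]$.

For small $\delta>0$, take $\sigma\le\delta^2$ and $\tau\le\tau_*:=5A_0/\delta^2$. With $U(a)=\sum_i(a_i^2-a_i^4/2)$, the MDP is given by
\[
P(j|a)=P_j(a/\delta),\qquad c(s,a)=(\ell_s+\sqrt\delta\,\Theta)(a/\delta)-(1-\sqrt\delta)\tau U(a),\qquad\rho(j)=\tfrac12\hat r_j(0).
\]
The term $U$ cancels almost all the curvature of the entropy near $a=0$. We have
\begin{equation}\label{eq:TU}
\mathcal TU=\diag\bigl(2(1-a_i^2)(1-5a_i^2)\bigr),\qquad-\tfrac85I\preceq\mathcal TU\preceq2I .
\end{equation}
The actor has one block $w_s\in\R^{16}$ per state. For a scale $\vartheta\in(0,\frac12]$, set
\[
m_w(o)=\vartheta w_o,\qquad m_w(j)=\vartheta(w_o+\eps w_j),\qquad\mathrm R=\delta R_1/\vartheta .
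\]
This map is bijective, $|x(s)|_{\mathrm{op}}\le1$, and $\lambda_P=\lambda_0\vartheta^2$ for an absolute constant $\lambda_0>0$. Write $\tilde w=\vartheta w/\delta$, $z_s=m_w(s)/\delta$, $y=z_o$ and $\zeta_j=z_j-y=\eps\tilde w_j$. If $w\in\ball$, then every $z_s$ lies in $\mathcal B$. Conversely, if every $|z_s|\le R_0$, then $|\tilde w|\le7R_0/\eps$, so $w$ is interior to $\ball$.

Let $a_z=\tanh(\delta z+\sigma Z)$ and $\mathcal G=2\Theta-(1-\sqrt\delta)\,U\circ\tanh$. For $F\in\mathcal F$, define
\[
\widetilde F(z)=\E(F+\sqrt\delta\,\Theta)(a_z/\delta)+\tau\,\E\bigl[\mathcal G(\delta z+\sigma Z)-\mathcal G(\sigma Z)\bigr],\qquad\widetilde P_j(z)=\E P_j(a_z/\delta).
\]

\begin{lemma}\label{lem:smooth}
The following hold uniformly in $F\in\mathcal F$, $\sigma\le\delta^2$ and $\tau\le\tau_*$.
\begin{enumerate}
\item[(a)] As $\delta\to0$, $\widetilde F\to F$ and $\widetilde P_j\to P_j$ in $C^1(\mathcal B)$.
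\item[(b)] For small $\delta$, $\mu'\sqrt\delta\,I\preceq\nabla^2\widetilde F\preceq CI$ on $\mathcal B$.
\item[(c)] For small $\delta$, $\widetilde F(z)\ge\widetilde F(0)+1$ whenever $|z|\ge R_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:TU}, $\nabla^2\mathcal G(u)$ is diagonal with entries in $[0,2\sqrt\delta+12u_i^2]$. Since $\tau\delta^2\le5A_0$, the second term of $\widetilde F$ has Hessian $O(\sqrt\delta)$ on $\mathcal B$. This term is also even, convex and zero at $0$. On $\mathcal B$ we have $\E|a_z/\delta-z|=O(\delta)$, and the Jacobian $D(a_z)$ of $a_z/\delta$ satisfies $\E|D(a_z)-I|=O(\delta^2)$. This gives (a).

The Hessian of the first term is $\E[D(a_z)\nabla^2(F+\sqrt\delta\Theta)(a_z/\delta)D(a_z)]+O(\delta)$. Here $F$ is convex, and $\E[D(a_z)\nabla^2\Theta(a_z/\delta)D(a_z)]\succeq\mu'I$ on $\mathcal B$. This gives (b).

If $|z|\ge R_0$, then $|\tanh(\delta z)|/\delta\ge\tanh(\delta R_0)/\delta\ge R_0-1$. Moreover $|a_z-\tanh(\delta z)|/\delta\le\delta|Z|$. As $F$ is Lipschitz, $\E F(a_z/\delta)\ge F(0)+2-O(\delta)$. The remaining terms of $\widetilde F(z)$ are non-negative, and $\widetilde F(0)\to F(0)$. This gives (c).
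\end{proof}

For $w\in\ball$, let $b_j(w)=\gamma\tilde\ell_j(z_j)\in[-b_*,b_*]$, $F^w_o=F_{b(w)}$ and $F^w_j=\ell_j$. The difference $\bar c_j-\tilde\ell_j(z_j)$ is a constant independent of $j$. So \eqref{eq:Q} gives
\begin{equation}\label{eq:critic}
Q^{\pi_w}_\tau(s,a)\equiv(F^w_s+\sqrt\delta\,\Theta)(a/\delta)-(1-\sqrt\delta)\tau U(a).
\end{equation}
Put $\alpha=\tau\lambda$. It follows that $\tau\KL(\mathsf g_{\delta z}|\pi^n(\cdot|s))\equiv\Phi^n_s(z)$, where
\begin{equation}\label{eq:Phi}
\Phi^0_s(z)=2\tau\,\E\Theta(\delta z+\sigma Z),\qquad\Phi^{n+1}_s=(1-\alpha)\Phi^n_s+\alpha\widetilde F^{w^n}_s .
\end{equation}

\emph{Completeness.} The function $\Phi^0_s$ is even and strictly convex. By Lemma~\ref{lem:smooth}(c), every convex combination of $\Phi^0_s$ and the $\widetilde F^w_s$ attains its global minimum in $\{|z|<R_0\}$. So the instance is complete.

\emph{Regularity.} For the rest of this appendix take $\sigma=\delta^2$ and $\tau=\tau_*$. By \eqref{eq:TU}, \eqref{eq:critic} and convexity of $F^w_s$,
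\[
\Bigl(-2(1-\sqrt\delta)-\tfrac{2\delta}5\Bigr)I\preceq\tau^{-1}\mathcal TQ^{\pi_w}_\tau\preceq\Bigl(\tfrac85+\tfrac15+\tfrac{2\delta}5\Bigr)I .
\]
Thus $R_Q<2\tau$ for small $\delta$, and the instance is regular.

It suffices to prove the theorem at this temperature. Multiplying $c$ and $\tau$ by a common factor, at fixed $\alpha$ and $\beta$, leaves the iterates, $\mathcal E_n$ and $R_Q/\tau$ unchanged and multiplies all values by that factor.

\subsection{Proof of part (i)}
Let $r^n_j=2\rho_n(j)$ and $\Delta=h\vartheta^2/(2\tau\delta^2)$. By \eqref{eq:occ}, a step in which the projection is inactive reads
\begin{equation}\label{eq:steps}
\begin{aligned}
y^{n+1}-y^n&=-\Delta\Bigl(\nabla\Phi^{n+1}_o(y^n)+\sum_jr^{n+1}_j\nabla\Phi^{n+1}_j(z^n_j)\Bigr),\\
\zeta^{n+1}_j-\zeta^n_j&=-\Delta\eps^2r^{n+1}_j\nabla\Phi^{n+1}_j(z^n_j),\\
r^{n+1}_j-r^n_j&=\beta\bigl((1-\gamma)r^0_j+\gamma\widetilde P_j(y^n)-r^n_j\bigr).
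\end{aligned}
\end{equation}
Define the lag of the target by $D_n=\max_s\sup_{\mathcal B}|\nabla\Phi^{n+1}_s-\nabla\widetilde F^{w^n}_s|$.

On the region \eqref{eq:tube} we have $P_j(y)=p_j(y)$ and $\nabla F_b(y)=\nabla\Psi(y)+\sum_jb_j\nabla p_j$. The right side of \eqref{eq:ode} is Lipschitz on bounded sets. Hence there is $\kappa\in(0,\frac12)$, independent of $R_1$, $A_2$ and $\delta$, with the following property.

\begin{quote}
$(\ast)$ Suppose that $1-\gamma$, $\beta$, $|\beta/\Delta-1|$, $D_n$ and the errors in Lemma~\ref{lem:smooth}(a) are at most $\kappa$, and that $(y^n,\zeta^n,r^n)$ satisfies \eqref{eq:tube}. Then the step \eqref{eq:steps} stays inside $\ball$, and its linear interpolation over a time interval of length $\beta$ solves \eqref{eq:ode}.
\end{quote}

Fix $\gamma=1-\kappa$, and fix $\delta$ small enough for $(\ast)$ and for Appendix~\ref{app:instance}. Every parameter of the instance except $\vartheta$ is now an absolute constant. Choose $\vartheta$ to give the prescribed $\lambda_P$. Then $\Delta=h\lambda_P/(10A_0\lambda_0)$. Set
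\[
B_1=\frac{1-\kappa}{10A_0\lambda_0},\qquad B_2=\frac{1+\kappa}{10A_0\lambda_0}.
\]
Under the hypotheses of (i), $|\beta/\Delta-1|\le\kappa$, and $\beta\le\kappa$ if $c_0$ is small.

Each step moves $(y,\zeta,r)$ by at most $C\Delta$, and $\nabla\widetilde F^w_s$ is Lipschitz in $\tilde w$. By \eqref{eq:Phi}, $D_n\le(1-\alpha)(D_{n-1}+C\Delta)$. Therefore
\[
D_n\le C(1-\alpha)^{n+1}+C\Delta/\alpha,\qquad\text{where }\Delta/\alpha\le C/C_0 .
\]
Let $n_0=\lfloor\sqrt{C_0}/\alpha\rfloor$. If $C_0$ is large, then $D_n\le\kappa$ for $n\ge n_0$, and the first $n_0$ steps move $(y,\zeta,r)$ by at most $C/\sqrt{C_0}\le\eps^2/2$ in total. Let $\mathcal W$ be the set of $w$ for which $(y,\zeta)$ is at distance less than $\eps^2/2$ from $(\Gamma(0),0)$. Up to step $n_0$, the iterates then stay within $\eps^2$ of $(\Gamma(0),0,\hat r(0))$.

From step $n_0$ onwards we apply $(\ast)$ and Lemma~\ref{lem:trap} alternately. By induction, \eqref{eq:tube} holds for all $n$ and the projection is never active. As $\dot\psi\ge\frac12$, the bias winds around the curve forever, so $(w^n)$ does not converge.

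At each step, some $j$ has $l_j(\psi)\ge185$, and hence $\tilde\ell_j(z^n_j)\ge183$. On the other hand $l_j(j_1/\omega)\le68$, so $\tilde\ell_j(\Gamma(j_1/\omega))\le70$. Replace $z^n_j$ by $\Gamma(j_1/\omega)$ and keep the other means. The resulting actor lies in $\ball$. By \eqref{eq:val}, its value is lower by at least $100\rho(j)$. Since $\Phi^n_j\to\tilde\ell_j$ uniformly on $\mathcal B$, its objective $J_n$ is lower by at least $100(1-\gamma)\rho(j)/\tau_*$ for all large $n$. As $\tau_*$ is an absolute constant, (i) follows.

\subsection{Proof of part (ii)}
On $\mathcal B$, all the $\Phi^n_s$ and $\widetilde F$ have bounded gradients, and their Hessians lie between $\mu'I$ and $CI$, with absolute constants. Their minimisers are interior. So the minimisers of two such functions differ by at most $C$ times the uniform distance between their gradients.

Let $z^\circ_j$ minimise $\tilde\ell_j$, put $b^\circ_j=\gamma\tilde\ell_j(z^\circ_j)$, and let $z^\circ_o$ minimise $\widetilde F_{b^\circ}$. By \eqref{eq:val}, the corresponding actor $w^\circ$ has value $V^\circ$. Let $z^n_{s,*}$ minimise $\Phi^n_s$. The corresponding actor $w^n_*$ minimises $J_n(\cdot,\pi^n)$, whatever $\rho_n$ is. Put
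\[
e_n=|\tilde w^n-\tilde w^n_*|,\qquad u_n=\sup_{\mathcal B}|\nabla\Phi^n_o-\nabla\widetilde F_{b^\circ}|,\qquad v_n=(1-\alpha)^n .
\]
Since $\Phi^n_j=v_n\Phi^0_j+(1-v_n)\tilde\ell_j$, we have $|z^n_{j,*}-z^\circ_j|\le Cv_n$. Hence $|b(w^n)-b^\circ|\le C(e_n+v_n)$. By \eqref{eq:Phi}, there is an absolute constant $C_1$ such that
\[
u_{n+1}\le(1-\alpha)u_n+C_1\alpha(e_n+v_n),\qquad|\tilde w^{n+1}_*-\tilde w^n_*|\le C_1\alpha(e_n+u_n+v_n).
\]
As $\rho_{n+1}\ge(1-\gamma)\rho$, the Hessian of $J_{n+1}$ in $w$ lies between $\mu'\lambda_PI$ and $C\lambda_PI$ on $\ball$. For small $c_0$, the projected gradient step is therefore a $(1-\mu'h\lambda_P)$-contraction with fixed point $w^{n+1}_*$. Thus
\[
e_{n+1}\le(1-\mu'h\lambda_P)e_n+C_1\alpha(e_n+u_n+v_n).
\]
Let $C_2=2C_1+4C_1^2$ and $\mathcal V_n=e_n+2C_1u_n+C_2v_n$. Then
\[
\mathcal V_{n+1}\le\bigl(1-\mu'h\lambda_P+\tfrac12C_2\alpha\bigr)e_n+\bigl(1-\tfrac\alpha2\bigr)(2C_1u_n+C_2v_n)\le\bigl(1-\tfrac\alpha2\bigr)\mathcal V_n,
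\]
provided $\alpha\le c_0h\lambda_P$ with $c_0$ small. Finally, $\mathcal V_0\le C$, $|\tilde w^n-\tilde w^\circ|\le C\mathcal V_n$, and the value is Lipschitz in $\tilde w$ by \eqref{eq:val}. Enlarging $C_0$ and then shrinking $c_0$ completes the proof. \qed

\section{Proof of Corollary \ref{cor:anchor}}\label{app:anchor}
Let $\pi_{\mathrm G}\propto e^{-Q^n/\tau}$. For the anchored target, at each state,
\[
\KL(\pi_w|\pi^{n+1})\equiv(1-\tau\lambda)\KL(\pi_w|\pi_{w^n})+\tau\lambda\KL(\pi_w|\pi_{\mathrm G}).
\]
The first term has zero gradient at $w^n$. The iterates are therefore the Gibbs iterates with actor step $h'=h\tau\lambda\le1$. Since $\beta=\chi\lambda\in[B_1h'\lambda_P,B_2h'\lambda_P]$, Theorem~\ref{thm:main}(i) applies. \qed

\section{Proof of Theorem \ref{thm:variants}}\label{app:variants}
For the Gibbs target $\Phi^{n+1}_s=\widetilde F^{w^n}_s$, so $D_n=0$ and we may take $n_0=0$.

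\emph{Part (a).} Keep $\delta$ and $\gamma$. Take $\sigma=\tau$ small and $\vartheta^2=\kappa\tau\delta^2$, so that $\Delta=\kappa h/2$. Lemma~\ref{lem:smooth} still gives completeness, strong convexity and smoothness. The proof of Theorem~\ref{thm:main}(i) gives a value gap of at least $100\min_j\rho(j)$ whenever $|\beta/\Delta-1|\le\kappa$.

It remains to let $\tau\to0$. Let $V_0$ be the optimal unregularised value for the cost obtained at $\tau=0$. Since $\mathrm H\le0$ and $0\le U\le8$, we have $V^*_\tau(\rho)\ge V_0-8\tau/(1-\gamma)$. Take a deterministic stationary policy $(a_s)$ that is $\eta/2$-optimal for the unregularised problem. The policy with means $\tanh^{-1}a_s$ has entropy $O(\log(1/\tau))$ at each state. By continuity of $c$ and $P$, its regularised value tends to the unregularised value of $(a_s)$. Hence $V^\circ\le V^*_\tau(\rho)+\eta$ for small $\tau$. Finally, divide $c$ and $\tau$ by an absolute constant larger than $\max(1,\sup|c|)$.

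\emph{Part (b).} Choose $N$ with $(1+\kappa)^{N-1}\ge\Xi$. Take $N$ disjoint copies of the regular instance, each with initial mass $1/N$ and its own parameters. Give copy $i$ the scale $\vartheta_i=(1+\kappa)^{(i-1)/2}\vartheta_1$, and start it in its set $\mathcal W$. While the projection is inactive, the copies follow \eqref{eq:steps} independently, with $\Delta_i=h\vartheta_i^2/(2N\tau\delta^2)$. If $\Delta_1\le\beta\le\Xi\Delta_1$, then some copy has $|\beta/\Delta_i-1|\le\kappa$. For small $\vartheta_1$, that copy is trapped and contributes a constant gap. It remains to choose the ball so that the projection is inactive.

Consider any copy. By \eqref{eq:coercive}, Lemma~\ref{lem:smooth} and convexity,
\[
\langle\nabla\widetilde F^w_o(y),y\rangle\ge\widetilde F^w_o(y)-\widetilde F^w_o(0)\ge4L|y|\qquad\text{for }y\in\mathcal B,\ |y|\ge R_0.
\]
Also $|\nabla\tilde\ell_j|\le3L$ and $\sum_jr_j=1$. So small steps decrease $|y|$ when $|y|\ge R_0$, and $|y^n|\le R_0+1$ throughout. Since $\ell_j(z)\ge|z|-C$, we then have
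\[
\langle\nabla\tilde\ell_j(z_j),\zeta_j\rangle\ge\tilde\ell_j(z_j)-\tilde\ell_j(y)\ge1
\]
once $|\zeta_j|$ exceeds a constant independent of $R_1$. Thus, for small steps, each copy satisfies $|\tilde w^n|\le R_2$ for some $R_2\ge8R_0/\eps$ independent of $R_1$.

Take $\mathrm R=2\sqrt N\delta R_2/\vartheta_1$, and build the copies with $R_1=2\sqrt NR_2(1+\kappa)^{(N-1)/2}$. On $\ball$, each copy has $|\tilde w|\le R_1$, so the instance is regular. The ball contains in its interior all actors with every $|z_s|\le R_0$, so the instance is complete. Finally choose $\vartheta_1$ so that all steps are small enough. The iterates then stay in the ball of radius $\mathrm R/2$. \qed

\section{Proof of Theorem \ref{thm:slow}}\label{app:slow}
Identify $\R^2$ with $\mathbb C$ and put $B=20+40i$. Take $E=\{\pm1\}^2$, $\rho(j)=\frac18$, $c(o,\cdot)=0$ and
\[
P(j|a)=\tfrac14\bigl(1+j_1\sin(a_1/\delta)\bigr)\bigl(1+j_2\sin(a_2/\delta)\bigr),\qquad c(j,a)=-\frac{\tau\delta}\gamma\langle j,Ba\rangle .
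\]
Let $x(s)=\vartheta I$, $\sigma=\delta^3$ and $\mathrm R=\delta^2/\vartheta$, with $\delta$ and $\vartheta$ small. Put $u=w/\mathrm R$ and $a_u=\tanh(\delta^2u+\sigma Z)$. By \eqref{eq:Q},
\[
Q^{\pi_w}_\tau(o,a)\equiv-\tau\delta\langle\sin(a/\delta),B\,\E a_u\rangle .
\]
As $\E a_u=O(\delta^2)$, we get $R_Q=O(\tau\delta)$. So for small $\delta$ the instance is regular and $R_Q\le\eta\tau$.

Let $v^n=\frac2{\gamma\delta}\sum_j\rho_n(j)\,j$, so that $v^0=0$. Below, $o(1)$ refers to $\delta\to0$ and is uniform in $n$, $h$, $\beta$, $\vartheta$ and $|u|\le1$. By \eqref{eq:occ},
\[
v^{n+1}=(1-\beta)v^n+\beta(u^n+o(1)).
\]
The actor objective is
\[
J_{n+1}\equiv2\,\E\Theta(\delta^2u+\sigma Z)-\tfrac\delta2\langle\E\sin(a_u/\delta),B\,\E a_{u^n}\rangle-\tfrac{\delta^2}2\langle v^{n+1},B\,\E a_u\rangle .
\]
Hence
\begin{equation}\label{eq:slowgrad}
2\delta^{-4}\nabla_uJ_{n+1}=4u-g^n+o(1),\qquad g^n=Bu^n+\bar Bv^{n+1}.
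\end{equation}

Put $\Delta=h\vartheta^2/2$. Suppose that $u^n=e^{i\psi_n}$ and $|v^{n+1}|\le\frac1{10}$. Since $|B|<45$, the next iterate before projection is $u^n\bigl(1+\Delta(16+40i+\mathsf e)\bigr)$ with $|\mathsf e|\le4.6$. It lies outside the unit disc. For small $\vartheta$ it follows that
\begin{equation}\label{eq:rot}
u^{n+1}=e^{i\psi_{n+1}},\qquad\psi_{n+1}-\psi_n=40\Delta t_n,\qquad\tfrac78\le t_n\le\tfrac98 .
\end{equation}

We show by induction that $|v^{n+1}|\le\frac1{10}$ for all $n$. Assume \eqref{eq:rot} at all indices below $n$. We have $v^n=\sum_{m<n}\varpi_me^{i\psi_m}+o(1)$, where $\varpi_m=\beta(1-\beta)^{n-1-m}$. Fix $\phi$, and let $F$ be the positive or the negative part of $\cos(\cdot-\phi)$. Then $F$ is Lipschitz with mean $1/\pi$, so $F-1/\pi$ has a bounded primitive. Summation by parts gives
\[
\sum_{m<n}\varpi_mt_mF(\psi_m)=\frac{\bar t}\pi+O\Bigl(\frac\beta\Delta+\Delta\Bigr),\qquad\bar t=\sum_{m<n}\varpi_mt_m\le\frac98 .
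\]
Using $t_m\ge\frac78$ for the positive part and $t_m\le\frac98$ for the negative part,
\[
\sum_{m<n}\varpi_m\cos(\psi_m-\phi)\le\Bigl(\frac87-\frac89\Bigr)\frac9{8\pi}+O\Bigl(\frac\beta\Delta+\Delta\Bigr)=\frac2{7\pi}+O\Bigl(\frac\beta\Delta+\Delta\Bigr).
\]
Here $2/(7\pi)<0.091$ and $\phi$ is arbitrary. Choosing $\delta$, $\vartheta$ and then $c_3$ small, we obtain $|v^n|\le0.095$ and $|v^{n+1}|\le0.095+2\beta\le\frac1{10}$. This closes the induction.

Finally, compare $u^{n+1}$ with the unit vector $g^n/|g^n|$. We have $|g^n|\ge0.9|B|>40$ and $\langle g^n,u^{n+1}\rangle\le24.5+O(\Delta)\le25$. By \eqref{eq:slowgrad},
\[
2\delta^{-4}\mathcal E_{n+1}\ge|g^n|-\langle g^n,u^{n+1}\rangle-o(1)\ge14 .
\]
The theorem follows on taking $c_3\le7\delta^4$. \qed

\end{document}
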